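# Replacing the Maximum Factor Size: The Exact Cost of No-Regret Bayesian Optimization on a Factor Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimization (BO) is often scaled to high dimensions by modeling the objective $f$ as a sum of Gaussian process factors. If the domain spans $q$ length scales per coordinate, the usual regret bounds become informative only after $q^{\bar d}$ queries, where $\bar d$ is the Maximum Factor Size (MFS). We determine how far this cost can be reduced, for every factor graph, as $q\to\infty$. There are two main results. (i) At every horizon $T$ polynomial in $q$, the optimal high-probability regret is $q^{o(1)}(\min\{T,q^{d^*}\}+\sqrt T)$. The *effective factor size* $d^*$ is an explicit min-max quantity, and it can equal $1$ when $\bar d$ is the full dimension. A sieve attains this regret without knowing the decomposition, and no algorithm does better even if it observes every factor separately. (ii) Sieves are universal at every budget: a value that any algorithm reaches with $T$ queries is reached by a sieve with $T^K$ queries, up to $\varepsilon\max f$, where $K$ depends only on $\varepsilon$.

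## 1 Introduction

BO maximizes a noisy and expensive function $f$ by placing a Gaussian process (GP) prior on it. Its main obstacle is the dimension $d$. A domain that spans $q$ length scales per coordinate contains about $q^d$ nearly independent regions.

A standard remedy is to write $f$ as a sum of factors, each depending on at most $\bar d$ coordinates. Learning all the factors then takes about $q^{\bar d}$ queries, so the MFS $\bar d$ is usually assumed to be small. Bardou, Thiran and Begin [1] challenged this assumption with DuMBO, a decentralized algorithm that accepts factors of any size. Their no-regret statement is asymptotic in the horizon and does not say when the regret starts to fall. This leaves open the question behind their work: *for which decompositions can large factors be optimized without paying for their size?*

We answer this question for every factor graph. The idea is that the value of each factor at the global maximizer can be predicted to first order. Once a factor has been examined, all points where it falls short of its predicted value can be discarded. This shortens the list of inputs at which overlapping factors must be examined. In the best order of examination, the longest list has length $q^{d^*+o(1)}$.

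Our main result is that this procedure cannot be improved. With a budget exponent above $d^*$, its average regret tends to zero. With an exponent below $d^*$, every query of every algorithm misses the maximum by a constant fraction. We then show that the same procedure, run on a subgrid, simulates any algorithm at any budget, with an overhead that does not depend on the factor graph.

## 2 Background

### 2.1 State of the Art

Let $x^*$ maximize $f$, and let $r(x)=f(x^*)-f(x)$. Queries $x^1,\dots,x^T$ have cumulative regret $R_T=\sum_t r(x^t)$.

**Decomposing** BO algorithms were developed for disjoint factors [4, 7] and then for overlapping ones [1, 5, 6]. Their benchmark is the bound $\tilde O(\sqrt{T\gamma_T})$ for GP-UCB and Thompson sampling [2, 3], where $\gamma_T$ is the maximum information gain. For factor-wise UCB rules, the proofs have a known gap or require extra assumptions [4, 5, 6]; we do not use them.

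Points whose projections on a largest factor are well separated give $\gamma_T=\Omega(\min\{T,q^{\bar d}\})$. The benchmark is therefore uninformative before $q^{\bar d}$ queries. Lower bounds of order $\sqrt{T\gamma_T}$ are known for worst-case functions [8], but they do not apply to draws from the prior.

**Sample-path** analyses obtain regret of order $\sqrt T$, up to logarithms, for smooth priors [9–12]. They fix the length scale and do not identify how the factor graph affects the time needed to locate the maximizer. Large domains are studied in [13], whose lower bound concerns independent values. The $\sqrt T$ term below is thus the familiar one. Our contribution is the term $q^{d^*}$.

**Random energy models** are the closest mathematical relatives. On a coarse grid, an additive GP is essentially the nonhierarchical model of Bolthausen and Kistler [14]. The admissible polytope, the chain of densest sets and the first-order maximum used below are theirs. They do not consider queries. For nested factors, Addario-Berry and Maillard [15] found the value that efficient algorithms can reach.

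Our lower bound builds on the counting arguments for the subgraph query problem [16, 17]. The set functions of Section 3.3 are weighted versions of those of Shelah and Spencer [18]. A related min-max parameter governs the circuit complexity of subgraph detection [19].

### 2.2 SieveBO

Table 1 compares these guarantees with that of the proposed algorithm, SieveBO.

*Table 1: Regret guarantees, up to subpolynomial factors.*

| Analysis | Regret | Informative from |
|---|---|---|
| Information gain [2, 3] | $\sqrt{T\gamma_T}$ | $q^{\bar d}$ at best |
| DuMBO, as stated in [1] | $o(T)$ | unspecified |
| Sample paths [9–12] | $\sqrt T$ for fixed $q$ | unspecified |
| SieveBO, with matching lower bound | $\min\{T,q^{d^*}\}+\sqrt T$ | $q^{d^*}$ |

Section 3 defines $d^*$, Section 4 describes the algorithm, and Section 5 states the guarantees. Section 6 applies them to common decompositions. Proofs are in the appendices.

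## 3 Problem Formulation and First Results

### 3.1 Core Assumptions

We work on $\mathcal D=[0,q]^d$ with unit length scale, which is equivalent to $[0,1]^d$ with length scale $1/q$. We write $[n]=\{1,\dots,n\}$.

**Assumption 3.1.** There are distinct nonempty scopes $V_1,\dots,V_n$ covering $[d]$, and variances $\lambda_i>0$, such that
$$f(x)=\sum_{i=1}^n f^{(i)}(x_{V_i}),\qquad f^{(i)}=\sqrt{\lambda_i}\,g_i .$$

**Assumption 3.2.** The $g_i$ are independent, centered, stationary GPs with unit variance and $C^2$ sample paths. Their covariances satisfy $\kappa_i(u)=O(\|u\|^{-M})$ for every $M$.

This includes the squared-exponential kernel and the Matérn kernels with $\nu>2$. The factor graph is unrestricted, and $\bar d=\max_i|V_i|$.

With *aggregate feedback*, a query returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. With *decomposed feedback*, it returns each $f^{(i)}(x_{V_i})$ plus independent $\mathcal N(0,\sigma^2/n)$ noise. The second model can simulate the first.

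The scopes, variances, kernels and noise level are fixed while $q\to\infty$, and constants $C$ may depend on them. The horizon is $T=\lceil q^\tau\rceil$ for a fixed $\tau>0$. "With high probability" (w.h.p.) means with probability tending to $1$, over the prior, the noise and the algorithm. A quantity is *negligible* if it is $O(q^{-M})$ for every $M$.

We put $\Lambda=\sum_i\lambda_i$ and $L=\sqrt{2\log q}$. A standard Gaussian exceeds $L\sqrt a$ with probability $q^{-a+o(1)}$, and at most $q^{-a}$.

### 3.2 Inference Formulas

Factor values can be recovered from aggregate feedback through the classical ANOVA formula. For nonempty $S\subseteq[d]$, let $f_S=f^{(i)}$ if $S=V_i$, and $f_S=0$ if $S$ is not a scope. For $y\in[0,q]^S$, draw $\xi$ uniformly from $\mathcal D$ and use $2^{|S|}$ queries to evaluate, with noise,
$$\sum_{B\subseteq S}(-1)^{|S\setminus B|}f\big(y_B,\xi_{[d]\setminus B}\big).\tag{1}$$
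Let $\hat f_S(y)$ be the average of $\lceil\log^6q\rceil$ independent repetitions.

**Proposition 3.3.** For polynomially many adaptively chosen pairs $(S,y)$, all the errors $|\hat f_S(y)-f_S(y)|$ are at most $1/\log q$, except with negligible probability.

### 3.3 The Effective Factor Size

Suppose that coordinate $j$ is restricted to $q^{c_j}$ values and that $g_i$ is required to exceed $L\sqrt{a_i}$. For $I\subseteq[n]$ and $A\subseteq[d]$, let $I[A]=\{i\in I:V_i\subseteq A\}$. Writing $c(A)$ and $a(I)$ for sums of coordinates, define
$$\delta_I(A)=c(A)-a(I[A]),\qquad h_I(A)=\min_{B\supseteq A}\delta_I(B).\tag{2}$$
In expectation, about $q^{\delta_I(B)}$ assignments of $B$ meet the requirements in $I[B]$. So $q^{h_I(A)}$ bounds the number of assignments of $A$ that remain viable after the factors in $I$ have been examined.

**Definition 3.4.** A *plan* is a pair $(c,a)\in[0,1]^d\times\mathbb R_+^n$ such that $\delta_{[n]}(A)\ge0$ for all $A$. Its *value* and *width* are
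$$\Phi(a)=\sum_i\sqrt{\lambda_ia_i},\qquad \operatorname{width}(c,a)=\min_{\prec}\ \max_i\ h_{\{i':\,i'\prec i\}}(V_i),$$
where $\prec$ ranges over the orderings of the factors.

A vector $a$ is *admissible* if $(\mathbf 1,a)$ is a plan. Let $a^*$ maximize the strictly concave function $\Phi$ over admissible vectors, and let $\Phi^*=\Phi(a^*)$. The **effective factor size** is
$$d^*=\operatorname{width}(\mathbf 1,a^*).$$

**Proposition 3.5.** Every plan satisfies
$$\operatorname{width}(c,a)=\max_{I\ne[n]}\ \min_{i\notin I}\ h_I(V_i).\tag{3}$$
Moreover, all $a_i^*$ are positive, $\sum_ia_i^*=d$, and $\min_i|V_i|\le d^*\le\bar d$. For rational variances, $a^*$ and $d^*$ can be computed in polynomial time.

For example, consider $f^{(1)}(x_1)+f^{(2)}(x_2)+f^{(3)}(x_1,x_2)$ with variances $(1,1,2)$. Then $a^*=(\tfrac12,\tfrac12,1)$. Examining the first two factors leaves about $\sqrt q$ values of each coordinate, so the third is needed at only about $q$ pairs. Hence $d^*=1$, whereas $f^{(3)}$ alone has $d^*=2$. Adding unknown factors can make optimization easier, although it increases the information gain.

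## 4 SieveBO

The algorithm takes $q$, $d$ and a parameter $\eta\in(0,1/6)$, and uses aggregate feedback. Let $\Gamma_k$ be the uniform grid on $[0,q]$, including its endpoints, with mesh $\mu_k=2^{-k}q/\lceil q^{1+\eta}\rceil$.

**Step 1 (decomposition).** For each nonempty $S\subseteq[d]$, let $\hat\lambda_S$ be the mean of $\hat f_S(y)^2$ over $y=k\sqrt q\,\mathbf 1$, $1\le k\le\lceil\log q\rceil$. Declare $S$ a scope if $\hat\lambda_S>1/\log q$. Compute the optimal admissible vector $\hat a$ for these scopes and variances.

**Step 2 (sieve).** Start with $\mathcal X=\Gamma_0^d$. While some factor is unexamined:

1. Choose the unexamined factor $i$ for which the projection of $\mathcal X$ on $V_i$ is smallest.
2. Compute $\hat f_{V_i}(y)$ at every $y$ in that projection.
3. Delete every $x\in\mathcal X$ with $\hat f_{V_i}(x_{V_i})<(1-2\eta)L\sqrt{\hat\lambda_{V_i}\hat a_i}$.

**Step 3 (refinement).** Put $\mathcal X_0=\mathcal X$. In round $k=0,1,\dots$, query each point of $\mathcal X_k$ exactly $\lceil\mu_k^{-4}\log^2q\rceil$ times. Let $\hat x_k$ have the largest sample mean. Let $\mathcal X_{k+1}$ consist of the points of $\Gamma_{k+1}^d$ within distance $\mu_k\log^5q$ of $\hat x_k$.

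The algorithm stops after $T$ queries. If a step is undefined, the remaining queries are arbitrary.

The set $\mathcal X$ need not be stored. Each factor node keeps its accepted inputs, and the projections can be computed by Boolean message passing on a junction tree. When the factor graph is itself a tree, every message is a subset of the one-dimensional grid $\Gamma_0$. Our guarantees concern queries; on general graphs, computing the projections may take time $q^{O(d)}$.

## 5 Asymptotic Optimality

Assumptions 3.1 and 3.2 hold throughout. Appendix B shows that $\max f/L\to\Phi^*$ in probability. We begin with the upper bound, proved in Appendix C.

**Theorem 5.1.** With high probability, SieveBO satisfies
$$R_T\le q^{o(1)}\Big(\min\{T,q^{d^*+12\eta d}\}+\sqrt T\Big).$$

The converse, proved in Appendix D, holds even for algorithms with more information and unlimited computation.

**Theorem 5.2.** Consider any randomized algorithm that knows the prior and receives decomposed feedback.

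(i) If $\tau<d^*$, there is $\varepsilon>0$ such that w.h.p. $r(x^t)\ge\varepsilon\max f$ for all $t\le T$.

(ii) For every $\tau>0$, w.h.p. $R_T\ge q^{-o(1)}\sqrt T$.

Applying (i) to an initial segment of the queries gives the exact exponent.

**Corollary 5.3.** For every factor graph and every $\tau>0$, the optimal high-probability regret is
$$q^{o(1)}\Big(\min\{T,q^{d^*}\}+\sqrt T\Big).$$
This holds with either feedback model, whether or not the decomposition is known. In particular, $R_T/T\to0$ in probability is achievable if $\tau>d^*$, and $R_T/T\to\infty$ in probability for every algorithm if $\tau<d^*$.

With a smaller budget, one may still seek a good approximate maximizer. Let $W(\tau)$ be the supremum of the values of plans of width at most $\tau$. The next result is proved in Appendix E.

**Theorem 5.4.** Fix $\varepsilon>0$ and $K>1$.

(i) Given the decomposition, a sieve using $T$ queries and aggregate feedback w.h.p. finds a point of value at least $(W(\tau)-\varepsilon)L$.

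(ii) Every algorithm, even with decomposed feedback, w.h.p. satisfies
$$\frac1L\max_{t\le T}f(x^t)\le W(K\tau)+\min\left\{\sqrt{\frac{d\Lambda}{K}},\ \frac{2\Phi^*}{\sqrt{\log K}}\right\}+\varepsilon .$$

The relative loss $2/\sqrt{\log K}$ does not depend on the graph or the variances. This yields a dichotomy for any class of decompositions, including classes of unbounded dimension. Every fixed fraction $1-\varepsilon$ of the maximum is reachable with a budget exponent bounded over the class if and only if, for every $\varepsilon>0$, plans of bounded width attain $(1-\varepsilon)\Phi^*$.

## 6 Consequences for Common Decompositions

The results of this section are proved in Appendix F.

### 6.1 Reaching No Regret

**Proposition 6.1.**

(a) If the scopes are pairwise disjoint, or all have the same size, then $d^*=\bar d$.

(b) If $n=d$, $i\in V_i\subseteq[i]$ for all $i$, and $\lambda_1\ge\dots\ge\lambda_d$, then $d^*=1$.

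(c) Let $w_1,\dots,w_d\ge0$ sum to $1$. For each $k$ with $w_k>0$, give every $k$-element set a factor of variance $w_k/\binom dk$. Then
$$d^*=\max_{k:\,w_k>0}\ \min\left\{k-d\sum_{l<k}w_l\frac{\binom kl}{\binom dl},\ \ d\sum_{l\ge k}w_l\right\}.$$

Part (a) shows that the MFS is the right parameter for the classical models. Part (b) covers multistage systems in which each stage may depend on all earlier decisions. Their exponent is that of a one-dimensional problem, even when the MFS is $d$ and the treewidth is $d-1$.

Part (c) covers the additive kernels of [22]. If $w_k\propto2^{-k}$, then $\bar d=d$ but $d^*\sim\frac12\log_2d$. If $f$ consists of one-dimensional factors and one unrestricted interaction with variance share $\theta\in(0,1)$, then $d^*=\max\{1,\theta d\}$.

### 6.2 Reaching a Fraction of the Maximum

Graphs with the same MFS and the same $d^*$ can behave very differently at fixed accuracy.

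**Proposition 6.2.** Let $2\le k<d$, and let all variances be equal.

(a) If the scopes are the $d$ cyclic windows of length $k$, then $W(1)\ge(1-k/d)\Phi^*$.

(b) If the scopes are all $k$-element sets, no algorithm reaches more than a fraction $O\big((\tau/k)^{1/4}+\sqrt{(\log k)/k}\big)$ of the maximum, w.h.p. The implied constant is absolute.

## 7 Conclusion

The cost of no-regret BO on a factor graph is governed by the effective factor size. Large factors are affordable exactly when other factors eliminate enough of their inputs beforehand. Knowing the decomposition or observing its factors separately does not change the exponent.

The results are asymptotic in $q$ for each fixed graph, and the subpolynomial factors are not uniform in $d$. They concern high-probability regret under the prior. It remains open whether $W(\tau)$ is exactly the optimal value at every budget, and how much computation the optimal query exponent requires.

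## Appendix A. Properties of Plans

**Proof of Proposition 3.5.** The quantity $h_I(A)$ is nonincreasing in $I$. Given an ordering and a set $I\neq[n]$, the first factor outside $I$ has all its predecessors in $I$. This proves "$\ge$" in (3). Repeatedly choosing the remaining factor with the smallest $h_I(V_i)$ proves "$\le$". The bounds on $d^*$ follow from $h_I(V_i)\le h_\emptyset(V_i)=|V_i|$.

We construct $a^*$ as in [14]. Let $\lambda[A]$ be the total variance of the factors contained in $A$. Start from $U_0=\emptyset$. Until $[d]$ is reached, choose $U_k\supsetneq U_{k-1}$ to maximize
$$\rho_k=\frac{\lambda[U_k]-\lambda[U_{k-1}]}{|U_k\setminus U_{k-1}|}.$$
The $\rho_k$ are positive because the scopes cover $[d]$, and nonincreasing by maximality. A factor has *level* $k$ if $U_k$ is the first set that contains it. For such a factor, put $b_i=\lambda_i/\rho_k$.

The level-$k$ factors contained in $A$ lie in $U_{k-1}\cup(A\cap U_k)$. By maximality, their $b_i$ sum to at most $|A\cap(U_k\setminus U_{k-1})|$. Hence $b$ is admissible, with equality on each $U_k$. For any admissible $a$, concavity gives
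$$\Phi(a)-\Phi(b)\le\frac12\sum_k\sqrt{\rho_k}\sum_{i\text{ of level }k}(a_i-b_i)\le0 .$$
The last inequality follows by summation by parts, since the sum of $a_i-b_i$ over the first $k$ levels is nonpositive for every $k$. Thus $a^*=b$, which is positive and sums to $d$.

Finally, $\delta_I$ and $-\lambda[\cdot]$ are submodular. The sets $U_k$ and the values $h_I(V_i)$ can therefore be found by polynomial-time submodular minimization [21]. ∎

By max-flow min-cut, $(c,a)$ is a plan if and only if it has an *allocation*. This is a family $a_{ij}\ge0$, zero unless $j\in V_i$, with $\sum_ja_{ij}=a_i$ and $\sum_ia_{ij}\le c_j$. Every allocation satisfies
$$\delta_I(A)\ge\sum_{j\in A}\ \sum_{i\notin I[A]}a_{ij}.\tag{4}$$

## Appendix B. Sample Paths and Inference

We abbreviate $g_i(x_{V_i})$ to $g_i(x)$, and put $\omega(u)=\min\{1,\|u\|^2\}$. Assumption 3.2 gives each $\kappa_i$ a spectral density with finite second moment, and $\kappa_i$ vanishes at infinity. Consequently,
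$$C^{-1}\omega(u)\le1-\kappa_i(u)\le C\omega(u).\tag{5}$$

**Lemma B.1.** Except with negligible probability, all $g_i$ and their partial derivatives of order at most two are bounded by $\log q$ on $[-1,q+1]^{V_i}$. Also, the average of $g_i$ over any axis-parallel segment of length $q$ in $[0,q]^{V_i}$ has absolute value at most $q^{-1/3}$.

*Proof.* For the first claim, apply the Borell–TIS inequality [23] on each unit cube and take a union bound. Each segment average is Gaussian with variance $O(1/q)$. A union bound over a $1/q$-net of segments, together with the derivative bound, proves the second claim. ∎

**Proof of Proposition 3.3.** Condition on factors satisfying Lemma B.1. If $S\not\subseteq V_i$, choose $j\in S\setminus V_i$. Pairing $B$ with $B\triangle\{j\}$ cancels factor $i$ in (1).

If $S\subseteq V_i$, every term with $B\ne V_i$ evaluates $g_i$ with at least one uniform coordinate. Its mean is therefore $O(q^{-1/3})$. Thus (1) has mean $f_S(y)+O(q^{-1/3})$.

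Its noisy evaluation is sub-Gaussian with parameter $O(\log q)$. Given the past, an error above $1/\log q$ in the average has probability $\exp(-\Omega(\log^2q))$. A union bound concludes. ∎

For finite sets $\Sigma_j\subset\mathbb R$, write $\Sigma_A=\prod_{j\in A}\Sigma_j$.

**Lemma B.2.** Fix $\eta>0$. Suppose each $\Sigma_j$ is $q^\eta$-separated and has at most $q$ points. Then the joint law of all $g_i(y)$, $y\in\Sigma_{V_i}$, is at negligible total variation distance from that of independent standard Gaussians.

*Proof.* The covariance matrix has polynomial size, unit diagonal and negligible off-diagonal entries. Apply the formula for Gaussian relative entropy and Pinsker's inequality. ∎

The next two lemmas adapt the moment arguments of [14].

**Lemma B.3.** Let $(c,a)$ be a plan and $\eta\in(0,1/2)$. Let $\Sigma_j\subset[0,q]$ consist of the first $\lceil q^{(1-\eta)c_j}\rceil$ nonnegative multiples of $q^\eta$. W.h.p., some $x\in\Sigma_{[d]}$ satisfies
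$$g_i(x)\ge L\sqrt{(1-2\eta)a_i}-\sqrt L\qquad\text{for all }i.$$

*Proof.* By Lemma B.2, we may take all values independent. Let $N$ count the points with $g_i(x)\ge L\sqrt{(1-2\eta)a_i}$ for every $i$ with $a_i>0$. Put $\alpha_A=\sum_{V_i\subseteq A}a_i$.

If two points agree exactly on $A$ and $\alpha_A=0$, their events are independent. Grouping the other pairs by $A$ gives
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\sum_{A:\,\alpha_A>0}q^{-(1-\eta)c(A)+(1-2\eta)\alpha_A+o(1)}\longrightarrow0,$$
since $c(A)\ge\alpha_A$. So w.h.p. such a point exists. It can be chosen independently of the factors with $a_i=0$, which then exceed $-\sqrt L$ there w.h.p. ∎

**Lemma B.4.** In probability, $f(x^*)/L\to\Phi^*$ and $g_i(x^*)/L\to\sqrt{a_i^*}$ for every $i$. W.h.p., $x^*$ lies in the interior of $\mathcal D$.

*Proof.* Lemma B.3, with arbitrarily small $\eta$, gives $f(x^*)/L\ge\Phi^*-o(1)$ in probability.

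For each $A$, the variable $\sum_{V_i\subseteq A}g_i(x)^2$ is chi-squared and depends only on $x_A$. It exceeds $sL^2$ with probability at most $q^{-s+o(1)}$. Fix $\varepsilon>0$, take a union bound over $\Gamma_0^A$ with $\eta d<\varepsilon/2$, and apply Lemma B.1. W.h.p.,
$$\sum_{V_i\subseteq A}g_i(x)^2/L^2\le|A|+\varepsilon\qquad\text{for all }A\text{ and all }x\in\mathcal D.$$
On the boundary of $\mathcal D$, the same argument bounds the full sum by $d-1+\varepsilon$.

Thus the vector $b_i=\max\{g_i(x^*),0\}^2/L^2$ approaches the admissible polytope, and $\Phi(b)\ge f(x^*)/L$. Compactness and uniqueness of $a^*$ imply $b\to a^*$. Since $\sum_ia_i^*=d$, the maximizer is w.h.p. not on the boundary. ∎

**Lemma B.5.** W.h.p., every $x\in\mathcal D$ satisfies $\omega(x-x^*)\le(\log q)^7\,(r(x)+1/T)$.

*Proof.* Let $M=\mathbb E\max f$, which is $O(\log q)$ by Borell–TIS. Let $D_\varepsilon$ be the diameter of $\{x:r(x)\le\varepsilon\}$ in the prior metric $(\mathbb E[f(x)-f(x')]^2)^{1/2}$.

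Let $f'$ be an independent copy of $f$. Given $f$, its expected maximum over this set is at least $D_\varepsilon/\sqrt{2\pi}$. Hence
$$\sqrt{1+\varepsilon}\,M=\mathbb E\max(f+\sqrt\varepsilon f')\ge M-\varepsilon+\sqrt{\varepsilon/(2\pi)}\;\mathbb ED_\varepsilon .$$
So $\mathbb ED_\varepsilon\le C\sqrt\varepsilon\log q$. By Markov's inequality, w.h.p. $D_\varepsilon\le\sqrt\varepsilon\log^3q$ for all the $O(\log q)$ values $\varepsilon=4^{-k}\in[1/T,1]$.

If $r(x)\le1$, use the smallest such $\varepsilon\ge r(x)$. By (5), and because the scopes cover $[d]$, the squared prior distance dominates $C^{-1}\omega$. This proves the claim for such $x$. It is trivial if $r(x)>1$. ∎

## Appendix C. Regret of SieveBO

We prove Theorem 5.1 on the events of Proposition 3.3 and Lemmas B.1, B.4 and B.5. Every query then has regret $O(\log q)$, so $R_T\le q^{o(1)}T$.

**Step 1.** This step uses polylogarithmically many queries. If $S$ is not a scope, then $\hat\lambda_S\le1/\log^2q$. If $S=V_i$, Lemma B.2 and the law of large numbers give $\hat\lambda_S\to\lambda_i$ in probability. The scopes are therefore recovered w.h.p. Uniqueness of the maximizer over a fixed compact polytope gives $\hat a\to a^*$ in probability.

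**Step 2.** Since $a_i^*>0$, w.h.p. every tested input with $g_i\ge(1-\eta)L\sqrt{a_i^*}$ is accepted, and every accepted input satisfies
$$g_i\ge(1-3\eta)L\sqrt{a_i^*}.\tag{6}$$
By Lemmas B.1 and B.4, the grid point nearest to $x^*$ survives.

Use (2) with the plan $(\mathbf 1,a^*)$. By independence of the factors, the expected number of $z\in\Gamma_0^A$ satisfying (6) for all $i\in I[A]$ is at most
$$(3q^{1+\eta})^{|A|}\,q^{-(1-6\eta)a^*(I[A])}\le3^dq^{\delta_I(A)+7\eta d}.$$
W.h.p., these numbers are at most $q^{\delta_I(A)+8\eta d}$, simultaneously for all $I$ and $A$.

After the factors in $I$ have been examined, every element of the projection on $V_i$ extends to such a $z$, for each $A\supseteq V_i$. That projection therefore has at most $q^{h_I(V_i)+8\eta d}$ elements. By (3), the smallest projection has at most $q^{d^*+8\eta d}$ elements. Since $\delta_{[n]}([d])=0$, at most $q^{8\eta d}$ points survive at the end.

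**Step 3.** Round $0$ uses at most $q^{12\eta d+o(1)}$ queries. Except with negligible probability, every completed sample mean in round $k$ has error at most $\mu_k^2$. Since $x^*$ is interior, $r(x)\le C\|x-x^*\|^2\log q$.

Suppose that round $k$ is completed and that $\mathcal X_k$ contains the point of $\Gamma_k^d$ nearest to $x^*$. Then $r(\hat x_k)\le C\mu_k^2\log q$ and $1/T\le\mu_k^4$. Lemma B.5 gives $\|\hat x_k-x^*\|\le C\mu_k\log^4q$.

Hence $\mathcal X_{k+1}$ contains the point of $\Gamma_{k+1}^d$ nearest to $x^*$. It has polylogarithmically many points, each with regret at most $C\mu_k^2\log^{11}q$. Round $k+1$ thus costs at most $q^{o(1)}\mu_k^{-2}$. These costs grow geometrically and $\mu_k^{-2}\le\sqrt T$, so their sum is at most $q^{o(1)}\sqrt T$. ∎

## Appendix D. Lower Bounds

### D.1 Independent Tables

Let $|\Sigma_j|\le q$, and let $Z_i(y)$, $y\in\Sigma_{V_i}$, be independent standard Gaussians. Fix $a\in\mathbb R_+^n$ and use (2) with $c=\mathbf 1$.

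An entry $(i,y)$ is *good* if $a_i=0$ or $Z_i(y)\ge L\sqrt{a_i}$. This has probability at most $q^{-a_i}$. A strategy adaptively *probes* entries. It *finds a solution* if, for some $x\in\Sigma_{[d]}$, all the entries $(i,x_{V_i})$ are probed and good.

The first lemma uses the moment method of [20].

**Lemma D.1.** Fix $\varepsilon>0$. Except with negligible probability, the following holds for all $I$, all $S\subseteq A$ and all $y\in\Sigma_S$. At most $q^{\delta_I(A)-h_I(S)+\varepsilon}$ points of $\Sigma_A$ extend $y$ and have good entries for every $i\in I[A]$.

*Proof.* Let $N$ be their number, and fix an integer $p\geq1$. Given fewer than $p$ extensions and a further extension $z$, let $B$ consist of $S$ and the coordinates where $z$ agrees with an earlier extension.

At most $p^dq^{|A\setminus B|}$ extensions $z$ give the same $B$. The entries of $z$ indexed by $I[A]\setminus I[B]$ occur in no earlier extension. Conditionally on the earlier extensions being good, the expected number of good $z$ is thus at most
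$$p^d\sum_{S\subseteq B\subseteq A}q^{\delta_I(A)-\delta_I(B)}\le(2p)^dq^{\delta_I(A)-h_I(S)}.$$
So $\mathbb EN^p$ is at most the $p$th power of this bound. By Markov's inequality, the failure probability is at most $(2p)^{dp}q^{-\varepsilon p}$. Take a union bound and let $p$ be arbitrarily large. ∎

Once an ordering is fixed, we label the factors $1,\dots,n$ in that order and write $h_i=h_{[i]}$. A *seed sequence* is any sequence $s_1<\dots<s_m$ of factors. Put $s_{m+1}=n+1$ and $S_k=V_{s_1}\cup\dots\cup V_{s_k}$, with $S_0=\emptyset$. Its *deficit* is
$$\Delta=\sum_{k=1}^m\Big(h_{s_k-1}(S_k)-h_{s_{k+1}-1}(S_k)\Big).\tag{7}$$

The next lemma is the core of the converse. It permits probes of different tables to be interleaved arbitrarily.

**Lemma D.2.** Consider a strategy with $O(q^\tau)$ probes and any seed sequence. The probability that it finds a solution whose entries are first probed in the order $1,\dots,n$ is at most $q^{m\tau-\Delta+o(1)}$.

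*Proof.* Put $I_k=[s_k-1]$, and choose $A_k\supseteq S_k$ with $\delta_{I_{k+1}}(A_k)=h_{I_{k+1}}(S_k)$. We build growing lists $\mathcal M_k\subseteq\Sigma_{S_k}$. The list $\mathcal M_0$ contains the empty tuple from the start, and the others start empty.

Say that $z\in\Sigma_{A_k}$ is *launched* when the strategy chooses to probe $(s_k,z_{V_{s_k}})$ and, just before that probe:

1. $z_{S_{k-1}}\in\mathcal M_{k-1}$;
2. the entries of $z$ indexed by $I_k[A_k]$ have been probed and are good;
3. the entries of $z$ indexed by $I_{k+1}[A_k]\setminus I_k[A_k]$ are all unprobed.

For each $k$, a tuple is launched at most once. When all its entries in condition 3 have been probed and found good, add $z_{S_k}$ to $\mathcal M_k$.

Suppose a solution $x$ is found in the prescribed order. By induction, $x_{A_k}$ is launched, and $x_{S_k}$ belongs to $\mathcal M_k$ once entry $s_{k+1}-1$ of $x$ has been probed. So $\mathcal M_m$ is nonempty.

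Let $N_k$ count the tuples launched at stage $k$. A launch is determined before any entry in condition 3 is seen. Therefore
$$\mathbb E|\mathcal M_k|\le q^{\delta_{I_{k+1}}(A_k)-\delta_{I_k}(A_k)}\,\mathbb EN_k .$$

A launched tuple is specified by an element of $\mathcal M_{k-1}$, a probe, and an extension from $S_k$ to $A_k$ satisfying condition 2. On the event of Lemma D.1,
$$N_k\le C\,|\mathcal M_{k-1}|\,q^{\tau+\delta_{I_k}(A_k)-h_{I_k}(S_k)+\varepsilon}.$$
Outside this event, $N_k\le q^d$. Hence, up to a negligible additive term,
$$\mathbb E|\mathcal M_k|\le Cq^{\tau+h_{I_{k+1}}(S_k)-h_{I_k}(S_k)+\varepsilon}\,\mathbb E|\mathcal M_{k-1}|.$$
Iterate over $k$ and apply Markov's inequality. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

Let $\mathcal A_\tau$ be the set of admissible vectors for which, in some ordering, every seed sequence satisfies $\Delta\le m\tau$. This set is compact and contains $0$.

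If $a\notin\mathcal A_\tau$, there is $\zeta>0$ such that, for large $q$, every strategy with $O(q^\tau)$ probes satisfies
$$\Pr(\text{it finds a solution})\le q^{-\zeta}.\tag{8}$$
For admissible $a$, apply Lemma D.2 to each of the $n!$ orderings. Otherwise, some $A$ has $\delta_{[n]}(A)<0$, and a solution exists with probability at most $q^{\delta_{[n]}(A)}$.

### D.2 Continuous Queries

**Lemma D.3.** Let $\Phi_\tau=\max_{a\in\mathcal A_\tau}\Phi(a)$ and $\varepsilon>0$. Every algorithm with decomposed feedback w.h.p. satisfies $\max_{t\le T}f(x^t)\le(\Phi_\tau+\varepsilon)L$.

*Proof.* Suppose a query violates the bound. Cap each $g_i(x^t)/L$ at a large constant, subtract a small constant, round down to a fine fixed lattice and take the positive part. Call the result $\sqrt{a_i}$.

The vector $a$ belongs to a fixed finite set. With suitable constants, $\Phi(a)>\Phi_\tau$ and, for large $q$,
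$$g_i(x^t)\ge L\sqrt{a_i}+1\qquad\text{whenever }a_i>0.\tag{9}$$
It suffices to fix $a\notin\mathcal A_\tau$ and show that the event $E$ that some query satisfies (9) has vanishing probability.

Take $\zeta$ from (8) and put $\eta=\min\{1/2,\zeta/(4d)\}$. Independently of the run, draw independent $\theta_j$ uniformly from $[0,q^\eta)$, and let
$$\Sigma_j=(\theta_j+q^\eta\mathbb Z)\cap[-q^\eta,q+q^\eta].$$
Let $\bar x$ be the grid point nearest to $x$, and let $Z_i$ be the restriction of $g_i$ to $\Sigma_{V_i}$.

The first query satisfying (9) lies within $q^{-\eta}$ of the grid in every coordinate with conditional probability at least $q^{-2\eta d}$. On the event of Lemma B.1, all entries of its nearest grid point are then good. Thus, up to a negligible term,
$$\Pr(\text{some }\bar x^t\text{ has only good entries})\ge q^{-2\eta d}\Pr(E).\tag{10}$$

Now fix the grid. Let $G_i$ be the covariance matrix of $Z_i$, and let $k_i(x)=\operatorname{Cov}(Z_i,g_i(x))$. The residual process
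$$g_i^\perp(x)=g_i(x)-k_i(x)^\top G_i^{-1}Z_i$$
is independent of $Z_i$. The matrix $G_i-\mathrm{Id}$ is negligible, as is every entry of $k_i(x)$ other than the one at $\bar x_{V_i}$. Uniformly on $\mathcal D$, therefore,
$$g_i(x)=g_i^\perp(x)+\kappa_i(x_{V_i}-\bar x_{V_i})\,Z_i(\bar x_{V_i})+e_i(x),$$
where $|e_i(x)|$ is at most a negligible multiple of $\|Z_i\|$.

Consider a simulator that samples the residual processes itself and answers each query using this formula without $e_i$, adding the observation noise. It probes only the $n$ entries of $\bar x^t$ at each step.

Given the $Z_i$ and the residuals, the real and simulated answers are Gaussian with the same positive variance, and their means differ by $\sqrt{\lambda_i}e_i$. The chain rule for relative entropy and Pinsker's inequality show that the joint law of the tables and queries changes negligibly. By Lemma D.1's setting, we need independent tables; Lemma B.2 supplies them at a further negligible cost.

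By (8), the left side of (10) is thus at most $q^{-\zeta}$ plus a negligible term. Hence $\Pr(E)\to0$. ∎

Note that this proof does not require the scopes to cover $[d]$.

**Proof of Theorem 5.2(i).** For $a^*$, we have $\delta_{[n]}\ge0$ and $\delta_{[n]}([d])=0$, so $h_n\equiv0$. In every ordering, some factor $i$ has $h_{i-1}(V_i)\ge d^*>\tau$. The single seed $i$ then has deficit greater than $\tau$.

Hence $a^*\notin\mathcal A_\tau$. By compactness and uniqueness of $a^*$, we get $\Phi_\tau<\Phi^*$. Lemmas B.4 and D.3 conclude. ∎

### D.3 The Horizon Term

We use anti-concentration of a posterior derivative; a related idea appears in the analysis of [12].

**Proof of Theorem 5.2(ii).** Let $\hat x\in\mathcal D$ minimize $Q(x)=\sum_{t\le T}\omega(x^t-x)$. This point is determined by the transcript. Fix $j\in V_1$.

For a fixed point $z$, the prior decomposes as $g_1=\partial_jg_1(z)\,\psi_z+\tilde g$, where $\tilde g$ is independent of $\partial_jg_1(z)$. Since the variance of $g_1$ is constant, $\psi_z(z)=0$. Cauchy–Schwarz and (5) then give $\psi_z(x)^2\le C\omega(x-z)$.

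Given the transcript, the posterior is Gaussian and has the covariance of the corresponding fixed design. Revealing $\tilde g$ and the other factors can only reduce it. Taking $z=\hat x$, the posterior variance of $\partial_jf(\hat x)$ is therefore at least $C^{-1}(1+Q(\hat x))^{-1}$. So w.h.p.
$$|\partial_jf(\hat x)|\ge\frac{1}{\log q\,\sqrt{1+Q(\hat x)}}.\tag{11}$$

By Lemma B.5, w.h.p. $Q(\hat x)\le Q(x^*)\le Q^*:=(R_T+1)\log^7q$. Since $\omega(u+v)\le2\omega(u)+2\omega(v)$, we have $T\omega(\hat x-x^*)\le4Q^*$. Lemmas B.1 and B.4 give $|\partial_jf(\hat x)|\le C\log q\sqrt{Q^*/T}$.

Comparing with (11) yields $\sqrt T\le C(R_T+1)\log^9q$. ∎

## Appendix E. Universality of Sieves

**Proof of Theorem 5.4(i).** Take a plan of width at most $\tau$ and value close to $W(\tau)$. Multiply both $c$ and $a$ by a constant slightly below $1$. This makes the width strictly less than $\tau$, with an arbitrarily small loss in value.

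Run Step 2 on the grid of Lemma B.3, using the thresholds
$$\sqrt{\lambda_i}\Big(L\sqrt{(1-2\eta)a_i}-2\sqrt L\Big).$$
W.h.p. some point survives, and every accepted input has $g_i\ge L\sqrt{(1-2\eta)a_i}-3\sqrt L$. A fixed input satisfies this inequality with probability at most $q^{-(1-2\eta)a_i+o(1)}$.

The counting argument of Appendix C bounds each examined projection by $q^{\operatorname{width}(c,a)+3\eta d}$. For small $\eta$, the sieve fits within the budget and every survivor has the required value. ∎

The converse rests on turning the deficit inequalities into a plan.

**Lemma E.1.** For every $a\in\mathcal A_\tau$, there is a plan $(c,a')$ of width at most $K\tau$ such that $a'\le a$ and $\sum_i(a_i-a_i')\le d/K$.

*Proof.* Use an ordering that witnesses $a\in\mathcal A_\tau$. The functions $h_i$ will always refer to $(\mathbf 1,a)$. Start with $c=\mathbf 1$, $a'=0$ and $S=\emptyset$. For the current $(c,a')$, put
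$$\tilde\delta(B)=c(B)-\sum_{V_l\subseteq B}a'_l,\qquad p(A)=\min_{B\supseteq A}\tilde\delta(B).$$
We treat the factors in order. Before treating factor $i$, we maintain
$$\tilde\delta\ge0,\qquad p(A)=h_{i-1}(A\cup S)-h_{i-1}(S).\tag{12}$$
Since $\tilde\delta$ is nonnegative and submodular, $p$ is nondecreasing and submodular, with $p(\emptyset)=0$.

*Restricting the grid.* If $p(V_i)>K\tau$, declare $i$ a seed. Enumerate $V_i$, and let $v_j$ be the increase of $p$ when $j$ is added to its predecessors. Set $v_j=0$ outside $V_i$. By submodularity,
$$v\ge0,\qquad v(B)\le p(B\cap V_i),\qquad v(V_i)=p(V_i).$$
Replace $c$ by $c-v$. This preserves $\tilde\delta\ge0$, and hence $c\ge0$. For $B\supseteq A$, in terms of the old functions,
$$\tilde\delta(B)-v(B)\ge p(B)-p(B\cap V_i)\ge p(A\cup V_i)-p(V_i).$$
A set attaining $p(A\cup V_i)$ gives equality. So the new $p(A)$ is the old $p(A\cup V_i)-p(V_i)$. Replacing $S$ by $S\cup V_i$ restores (12), and now $p(V_i)=0$.

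*Setting the target.* Whether or not $i$ is a seed, we now have $p(V_i)\le K\tau$. Set $a_i'=\min\{a_i,p(V_i)\}$. This preserves $\tilde\delta\ge0$ and changes $p(A)$ to
$$\min\{p(A),\ p(A\cup V_i)-a_i'\}.\tag{13}$$
Similarly, $h_i(A)=\min\{h_{i-1}(A),h_{i-1}(A\cup V_i)-a_i\}$. Together with (12), this gives
$$h_{i-1}(S)-h_i(S)=a_i-a_i'\tag{14}$$
and
$$h_i(A\cup S)-h_i(S)=\min\{p(A)+a_i-a_i',\ p(A\cup V_i)-a_i'\}.$$
The last expression equals (13). This is immediate if $a_i'=a_i$. Otherwise $a_i'=p(V_i)$, and subadditivity shows that the second term attains both minima. So (12) holds for the next factor.

*Accounting.* Later steps only reduce $c$ and leave earlier targets unchanged, so the final plan has width at most $K\tau$.

Let $m$ be the number of seeds. Each removes more than $K\tau$ from $c([d])$, so $mK\tau\le d$. Before the first seed, (14) vanishes because $a$ is admissible. Summing (14) over all factors therefore gives exactly the deficit (7). Hence $\sum_i(a_i-a_i')=\Delta\le m\tau\le d/K$. ∎

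**Proof of Theorem 5.4(ii).** In Lemma E.1, Cauchy–Schwarz gives
$$\Phi(a)-\Phi(a')\le\sum_i\sqrt{\lambda_i(a_i-a_i')}\le\sqrt{d\Lambda/K}.$$
With Lemma D.3, this proves the first bound, whether or not the scopes cover $[d]$.

For the second bound, use the chain of Appendix A and put $\pi_j=\sqrt{\rho_k}$ for $j\in U_k\setminus U_{k-1}$. Then $\sum_j\pi_j=\Phi^*$. For $\theta\in[0,\log K)$ and $b\in\mathbb Z$, define
$$t_b=e^\theta K^{-b},\qquad P_b=\{j:\pi_j>t_b\},\qquad Y=\sum_bt_b|P_b|.$$
The average of $Y$ over $\theta$ is
$$\frac1{\log K}\sum_j\int_{-\infty}^{\log\pi_j}e^u\,du=\frac{\Phi^*}{\log K}.$$
Fix $\theta$ with $Y\le\Phi^*/\log K$.

Let $B_b=P_{b+1}\setminus P_b$, and let $E_b$ be the set of factors contained in $P_{b+1}$ but not in $P_b$. Each $P_b$ belongs to the chain, so these factors have total variance
$$\Lambda_b=\sum_{j\in B_b}\pi_j^2\le t_b\,\pi(B_b).$$
An algorithm for $f$ is also an algorithm for the sum of the factors in $E_b$, since the others can be simulated. Apply the first bound to each nonempty $E_b$. It provides a plan on $P_{b+1}$ of width at most $K\tau$, with loss arbitrarily close to $\sqrt{\Lambda_b|P_{b+1}|/K}$.

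Take an allocation of each such plan and keep only its part on $B_b$:
$$a_i'=\sum_{j\in B_b}a_{ij}\quad(i\in E_b),\qquad c_j'=\sum_{i\in E_b}a_{ij}\quad(j\in B_b).$$
This reduces $a(E_b)$ by at most $|P_b|$, and hence its value by at most $\sqrt{\Lambda_b|P_b|}$. The pieces together form a plan $(c',a')$.

Order its factors by increasing $b$, retaining an optimal order within each $E_b$. Suppose $i\in E_b$ has predecessors $I$ within $E_b$, and $A$ attains $h_I(V_i)$ in the original plan for $E_b$. The earlier groups use exactly $c'(P_b)$. So, just before $i$, the new function $\delta$ at $A\cup P_b$ is at most
$$\sum_{j\in A\cap B_b}\ \sum_{l\in E_b\setminus I[A]}a_{lj}\le\delta_I(A)\le K\tau,$$
by (4). The combined plan thus has width at most $K\tau$. Up to an arbitrarily small term, its total loss is at most
$$\sum_b\sqrt{t_b\pi(B_b)}\Big(\sqrt{|P_{b+1}|/K}+\sqrt{|P_b|}\Big)\le2\sqrt{\Phi^*Y}\le\frac{2\Phi^*}{\sqrt{\log K}},$$
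where we used Cauchy–Schwarz and $t_b/K=t_{b+1}$. ∎

## Appendix F. Common Decompositions

Suppose $\sum_{i:\,j\in V_i}\lambda_i/|V_i|$ does not depend on $j$. Spreading $a_i=d\lambda_i/\Lambda$ equally over $V_i$ gives an allocation with $c=\mathbf 1$. By Cauchy–Schwarz, this vector is optimal, so
$$a_i^*=d\lambda_i/\Lambda,\qquad\Phi^*=\sqrt{d\Lambda}.\tag{15}$$

**Proof of Proposition 6.1.** (a) For equal sizes, use Proposition 3.5. For disjoint scopes, $i\notin I$ and $B\supseteq V_i$, we have $\delta_I(B)=|V_i|+\delta_I(B\setminus V_i)\ge|V_i|$.

(b) Since $i\in V_i\subseteq[i]$ and the variances are nonincreasing, Appendix A permits $U_k=[k]$ and $\rho_k=\lambda_k$. Thus $a^*=\mathbf 1$. In the natural order, $h_{i-1}(V_i)\le\delta_{[i-1]}([i])=1$. Also $d^*\ge\min_i|V_i|=1$.

(c) Equation (15) applies. Let $I$ contain all factors of size less than $k$. For $|B|=s$,
$$\delta_I(B)=s-d\sum_{l<k}w_l\binom sl\Big/\binom dl .$$
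This is concave in $s$, so its minimum over $k\le s\le d$ is attained at an endpoint. The two endpoint values are those in the statement. Equation (3) gives the lower bound, and ordering the factors by size gives the upper bound. ∎

For $w_k\propto2^{-k}$, the first endpoint value is at most $k/2$ when $k\ge2$, and the second is at most $1$ when $k\ge\log_2d+2$. At $k=\lfloor\log_2d-\log_2\log_2d\rfloor$, the first is at least $k(1-w_1)-k^2/d$ and the second is at least $\log_2d$. Hence $d^*\sim\frac12\log_2d$.

**Proof of Proposition 6.2.** Equation (15) applies to both graphs.

(a) Let $V_i$ be the window ending at $i$. Put $c_i=a_i=1$ for $i\ge k$, and zero otherwise. The order $k,\dots,d,1,\dots,k-1$ shows that the width is at most $1$. The value is $(1-(k-1)/d)\Phi^*$.

(b) Take a plan of width at most $s$, with an optimal ordering and an allocation. Put $m=\lceil n/k\rceil$ and $v_j=\sum_{i\ge m}a_{ij}\in[0,1]$. By (4), $v(V_i)\le s$ for every $i\le m$. For a uniformly random $k$-element set $V$, Markov's and Maclaurin's inequalities give
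$$\frac1k\le e^s\,\mathbb Ee^{-v(V)}\le e^s\Big(\frac1d\sum_je^{-v_j}\Big)^k\le\exp\Big(s-\frac{k\,v([d])}{2d}\Big).$$
Hence $\sum_{i\ge m}a_i\le2d(s+\log k)/k$. Applying Cauchy–Schwarz separately to $i<m$ and $i\ge m$ yields
$$\frac{W(s)}{\Phi^*}\le\frac1{\sqrt k}+\sqrt{\frac{2(s+\log k)}k}.$$
For $\tau<k$, apply Theorem 5.4(ii) with $K=\sqrt{k/\tau}$. For $\tau\ge k$, the claim is trivial. ∎
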